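\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\Delta_{\mathrm{UC}}}
\newcommand{\Hard}{\hat{\mathscr{H}}}
\newcommand{\Hardp}{\hat{\mathscr{H}}^{+}}
\newcommand{\Easy}{\mathscr{E}}
\newcommand{\Sone}{\mathcal{S}_1}
\newcommand{\half}{\tfrac12}

\title{A Short Analysis of Two-Stage Active Learning\\ for $k$-Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-nearest neighbor classifier can be trained actively by spending a second
round of labels where the first round produced close votes. Rittler and
Chaudhuri proved a finite sample guarantee for this strategy, using sixteen
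lemmas and a uniform convergence theorem for conditional probabilities. We
derive the same guarantee from two lemmas, each proved from textbook
inequalities. The first says that every first-round vote is close to every
nearby value of the conditional probability function. The second bounds the
probability that a single vote is wrong. The proof needs no uniform convergence
of conditional probabilities and no effective boundaries in subspaces. It also
gives a slightly more general theorem, which depends on the VC-dimension of
ordinary balls instead of balls augmented for tie-breaking.
\end{abstract}

\section{Introduction}

An active learner tries to save labels by requesting them only where its
predictions are in doubt. For $k$-nearest neighbor ($k$-NN) classification, a
close vote is a natural sign of doubt. \citet{RC23} built a two-round algorithm
on this idea. Their main result, Theorem~2 of that paper, bounds the
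disagreement between the learned classifier and the Bayes optimal classifier by
the mass of an effective decision boundary, plus a small error. Compared with
passive learning, the scale of this boundary shrinks in proportion to the mass
of the part of space that is not easy to classify.

Two features make the original proof long. First, it compares each vote with the
average of $\eta(x)=\PP(Y=1\mid X=x)$ over a random ball. This calls for the
uniform convergence theorem for conditional probabilities of \citet{BDFM19},
three more uniform convergence events, and lemmas that transfer averages between
balls of different radii and centers. Second, it analyzes the final classifier
through compound bad events spanning both rounds, and through a theory of
effective boundaries inside a subspace.

We show that both can be avoided. Once the first-round instances are fixed,
their labels are independent, and the vote $\hat\eta(x)$ can be compared directly
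with the \emph{values} of $\eta$. This gives one inequality,
\[
|\hat\eta(x)-\eta(y)|\le \U \qquad\text{for every $x$ and every $y$ near $x$},
\]
where $\U$ is the confidence width used by the algorithm. A pointwise bound
passes to all sub-balls, so no averages have to be transferred. Applied to a
lopsided vote, it shows that $x$ needs no more labels. Applied to a close vote,
it shows that no point near $x$ is easy. What remains is the error of two
ordinary $k$-NN classifiers, and one lemma handles both.

We prove the finite sample theorem with its original hypotheses and conclusion,
and deduce its corollary under the margin condition. The complete proofs are in
Appendix~\ref{app:proofs}. They rely only on Sauer's lemma and the inequalities
of Hoeffding, Chernoff, and Vapnik and Chervonenkis, which are stated in
Appendix~\ref{app:tools}. We do not treat the separate consistency theorem of
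\citet{RC23}.

\section{Related Work}

The algorithm and the theorem are due to \citet{RC23}, whose proof is the only
earlier one we know. We keep their overall plan, which is to show that the
estimated hard region covers the passive effective boundary, and that the region
sampled in the second round avoids the easy points. Effective boundaries and the
smoothness condition come from \citet{CD14}. Our Lemma~\ref{lem:vote} is their
argument of conditioning on the $(k+1)$st neighbor, carried out for a sample
restricted to a set. The closing use of Markov's inequality, and the passage
from effective boundaries to margins, are also theirs.

Fixing the instances and taking a union bound over the possible sets of
neighbors is a known technique in $k$-NN regression \citep{K11,XK18,J19}.
\citet{BC21} count such sets under random tie-breaking in Euclidean space.
Uniform confidence bands for $\eta$ were used to locate the sampling region of
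an active learner by \citet{M12}, for a different estimator. Our contribution is
to show that, in the form of Lemma~\ref{lem:first}, this technique replaces the
whole first-round analysis of \citet{RC23}, and that the rest reduces to two uses
of Lemma~\ref{lem:vote}. For other active nearest neighbor algorithms, see
\citet{KSU18} and \citet{NS21}.

\section{Preliminaries}

\subsection{Setting}

Let $\mu$ be a Borel probability measure with full support on a metric space
$(\X,\rho)$, and let $\eta:\X\to[0,1]$ be measurable. A draw from $\PP$ is an
instance $X\sim\mu$ with a label $Y\sim\mathrm{Ber}(\eta(X))$. Closed and open
balls are written $B(x,r)$ and $B^o(x,r)$. When $\mu(S)>0$, the average of
$\eta$ over $S$ is written $\eta(S)$. Logarithms are natural. As in
\citet{RC23}, events that quantify over all $x\in\X$ are taken to be measurable.

\subsection{Nearest Neighbor Votes}

Every training point $(X_i,Y_i)$ carries an independent tie-breaker $Z_i$,
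uniform on $[0,1]$. Its \emph{key} at a query $x$ is $(\rho(x,X_i),Z_i)$, and
keys are ordered lexicographically. They are almost surely distinct. The
\emph{vote} at $x$ is the average label of the $k$ points with the smallest
keys, and the $k$-NN classifier predicts $1$ exactly when the vote is at least
$\half$. The Bayes optimal classifier is $g^*(x)=\mathbf 1[\eta(x)\ge\half]$.

\subsection{The Effective Boundary}

\begin{definition}
For $q\ge0$, the probability radius of $x$ is
$r(x;q):=\inf\{r\ge0:\mu(B(x,r))\ge q\}$. We write $B_q(x):=B(x,r(x;q))$, which
is all of $\X$ if the radius is infinite.
\end{definition}

Continuity of $\mu$ from below and from above gives
\begin{equation}\label{eq:radius}
\mu\big(B^o(x,r(x;q))\big)\le q,\qquad \mu\big(B_q(x)\big)\ge\min(q,1).
\end{equation}

\begin{definition}
Let $\X^+_{q,t}$ be the set of $x$ with $\eta(x)>\half$ and
$\eta(B(x,r))\ge\half+t$ for all $r\le r(x;q)$. Let $\X^-_{q,t}$ be the set of
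$x$ with $\eta(x)<\half$ and $\eta(B(x,r))\le\half-t$ for all $r\le r(x;q)$. The
effective boundary is $\partial_{q,t}:=\X\setminus(\X^+_{q,t}\cup\X^-_{q,t})$.
\end{definition}

Here and below, conditions on $\eta(B(x,r))$ apply only to balls of positive
mass.

\subsection{Parameters}

Fix $\delta,\pi\in(0,1)$, $\zeta\ge0$ and $k,n,m\in\mathbb N$. Let the integer
$d\ge1$ be any upper bound on the VC-dimension of the closed balls of $\X$. For
$\tau\in\{\delta,\delta/\sqrt2\}$, put
\[
c_\tau:=\Big(1-\sqrt{(4/k)\log(2/\tau)}\Big)^{-1}.
\]
These numbers are positive and finite exactly when $k>4\log(2\sqrt2/\delta)$.
The original statement needs this in order to make sense, and we assume it
throughout. The other parameters are
\begin{align*}
\Delta&:=\sqrt{\frac{\log(2/\delta)}{k}}, &
\U&:=C_0\sqrt{\frac{d\log n+\log(1/\delta)}{k}},\\
p&:=c_\delta\,\frac kn, &
\bar p&:=\frac{\bar k}{n}+C_2\sqrt{\frac{d+\log(1/\delta)}{n}},
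\end{align*}
where
\[
\bar k:=\Big\lceil(1+\zeta)c_\delta k+C_1\sqrt{n\,(d+\log(4/\delta))}\,\Big\rceil-1.
\]
These are the settings of \citet[Appendix~C]{RC23}, who leave the absolute
constants $C_0,C_1,C_2$ unspecified. Our proof works for all $C_0\ge5$,
$C_1\ge\sqrt2K$ and $C_2\ge2K$, where $K$ is the constant in the VC inequality.
Note that $\Delta<\half$, $\Delta\le\U$ and $\bar k\ge k\ge5$. If $\bar k<n$,
then also $n\ge6$ and $p<1$.

\section{Active Algorithm}

\subsection{Smoothness and Regularity}

\begin{definition}
For $\alpha,L>0$, the function $\eta$ is $(\alpha,L)$-smooth if
$|\eta(x)-\eta(y)|\le L\,\mu(B^o(x,\rho(x,y)))^\alpha$ for all $x,y\in\X$. The
measure $\mu$ is $\zeta$-regular if $\mu(B_q(x))\le(1+\zeta)q$ for all $x\in\X$
and $q\in(0,1)$.
\end{definition}

We use smoothness only through the following consequence of \eqref{eq:radius}:
\begin{equation}\label{eq:osc}
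|\eta(x)-\eta(y)|\le Lq^\alpha\qquad\text{for all }y\in B_q(x).
\end{equation}

\subsection{Where are Labels Requested?}

Let $\Sone$ be a sample of $n>\bar k$ independent draws from $\PP$. Write
$\hat\eta(x)$ for the vote at $x$ computed from $\Sone$. Write $D(x)$ for the
open ball about $x$ whose radius is the distance to the $(\bar k+1)$st nearest
neighbor of $x$ in $\Sone$.

\begin{definition}
The estimated hard region and the acceptance region are, respectively,
\[
\Hard:=\big\{x:|\hat\eta(x)-\half|<3\U\big\},\qquad
\Hardp:=\bigcup_{x\in\Hard}D(x).
\]
\end{definition}

The set $\Hardp$ is open, and so is measurable. The next lemma contains all that
we need to know about the first round.

\begin{lemma}\label{lem:first}
Suppose that $\bar k<n$, that $\mu$ is $\zeta$-regular, and that $\eta$ is
$(\alpha,L)$-smooth with $3L\bar p^{\,\alpha}\le\U$. With probability at least
$1-\delta/8$ over $\Sone$, every $x\in\X$ satisfies
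\begin{enumerate}
\item[(a)] $B_p(x)\subseteq D(x)\subseteq B_{\bar p}(x)$;
\item[(b)] $|\hat\eta(x)-\eta(y)|\le\U$ for all $y\in B_{\bar p}(x)$.
\end{enumerate}
\end{lemma}

\subsection{Algorithm}

The algorithm of \citet{RC23} requests at most $n+m$ labels. Each step uses
fresh randomness.
\begin{enumerate}
\item Draw $\Sone$, and form $\Hard$ and $\Hardp$.
\item If $\mu(\Hardp)>0$, use rejection sampling to draw $\lceil(1-\pi)m\rceil$
independent points from $\PP(\,\cdot\mid X\in\Hardp)$.
\item Draw $\lfloor\pi m\rfloor$ more independent points from $\PP$.
\end{enumerate}
Let $g_1$ be the $k$-NN classifier trained on the points from steps 1 and 3, and
let $g_2$ be the one trained on the points from step 2. The output is
\[
\hat g(x):=\begin{cases}
g_2(x)&\text{if $x\in\Hard$ and $\mu(\Hardp)>0$},\\
g_1(x)&\text{otherwise}.
\end{cases}
\]

\section{Guarantees}

\subsection{Bounding the Error of a Single Vote}

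Each of $g_1$ and $g_2$ is trained on draws from $\PP$ restricted to a set,
namely $\X$ or $\Hardp$. On a ball inside that set, the restriction rescales
$\mu$ and leaves the averages of $\eta$ unchanged. One lemma therefore covers
both classifiers.

\begin{lemma}\label{lem:vote}
Let $A\subseteq\X$ have $\mu(A)>0$, let $q\in(0,1)$ and
$\tau\in\{\delta,\delta/\sqrt2\}$, and suppose $Nq\ge c_\tau k\,\mu(A)$. Let $g$
be the $k$-NN classifier trained on $N$ independent draws from
$\PP(\,\cdot\mid X\in A)$. If $x\notin\partial_{q,\Delta}$ and
$B_q(x)\subseteq A$, then
\[
\Pr\big(g(x)\ne g^*(x)\big)\le\frac{\tau^2+\delta^2}{4}.
\]
\end{lemma}

\subsection{Finite Sample Guarantee}

The gain from the second round is measured by the following set.

\begin{definition}
A point $x$ is in the easy region $\Easy$ if $\eta(B(x,r))\ge\half+5\U$ for all
$r\le r(x;\bar p)$, or if $\eta(B(x,r))\le\half-5\U$ for all $r\le r(x;\bar p)$.
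\end{definition}

\begin{theorem}[Theorem 2 of \citealp{RC23}]\label{thm:main}
Suppose that $\bar k<n$ and $m(1-\pi)c_\delta\ge nc_{\delta/\sqrt2}$. Let $\mu$
be $\zeta$-regular, and let $\eta$ be $(\alpha,L)$-smooth with
$3L\bar p^{\,\alpha}\le\U$. Set
\[
p':=c_{\delta/\sqrt2}\cdot\frac{k}{(1-\pi)m}\cdot\mu(\X\setminus\Easy).
\]
With probability at least $1-\delta$, the output of the algorithm satisfies
\[
\mathrm{Pr}_{X\sim\mu}\big(\hat g(X)\ne g^*(X)\big)\le\mu(\partial_{p',\Delta})+\delta.
\]
\end{theorem}

In the original statement, $d$ is the VC-dimension of the augmented balls
\[
\big\{(u,v)\in\X\times[0,1]:(\rho(x,u),v)<(r,z)\big\},
\qquad x\in\X,\ r\ge0,\ z\in[0,1].
\]
Those with $z=1$ cut out all the closed balls on $\X\times\{0\}$. That value of
$d$ is therefore allowed here, and Theorem~\ref{thm:main} contains the original
theorem. The extra freedom is useful because \citet{RC23} bound the augmented
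dimension only for the $\ell_\infty$ metric and for $\ell_1$ in the plane. In
Euclidean $\mathbb R^s$, for example, we may take $d=s+1$ \citep{D79}.

\subsection{Rates under Margin}

The faster rates in Corollary~1 of \citet{RC23} follow directly, in the
following explicit form.

\begin{cor}\label{cor:margin}
In the setting of Theorem~\ref{thm:main}, suppose that for some $C,\beta>0$ we
have $\mu\{x:|\eta(x)-\half|\le t\}\le Ct^\beta$ for all $t>0$. Then
$\mu(\X\setminus\Easy)\le C(6\U)^\beta$, and with probability at least
$1-\delta$,
\[
\mathrm{Pr}_{X\sim\mu}\big(\hat g(X)\ne g^*(X)\big)\le
C\Big(\Delta+L\Big(c_\delta\,\frac kn\,\mu(\X\setminus\Easy)\Big)^{\alpha}\Big)^{\beta}+\delta.
\]
\end{cor}

\section{Conclusion}

The guarantee for two-stage active $k$-NN follows from one uniform estimate for
the first round and one pointwise estimate for a vote. Only the uniform estimate
involves the VC-dimension. Any other first-round procedure satisfying the
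conclusion of Lemma~\ref{lem:first} could be used to define the two regions,
with no change to the rest of the proof.

\appendix

\section{Standard Inequalities}\label{app:tools}

In the first two statements, $\mathcal C$ is a class of measurable sets with
VC-dimension at most $d$, where $d\ge1$.

\paragraph{Sauer's lemma} \citep[Lemma~6.10]{SB14}.
The class $\mathcal C$ cuts out at most $\sum_{i\le d}\binom ni\le n^d+1$
subsets of any $n$ points.

\paragraph{VC inequality} \citep[Theorem~6.8]{SB14}.
There is an absolute constant $K$ with the following property. If
$X_1,\dots,X_n$ are independent draws from $\mu$ and $\varepsilon\in(0,1)$, then
with probability at least $1-\varepsilon$,
\[
\big|\#\{i:X_i\in S\}-n\mu(S)\big|\le K\sqrt{n\,(d+\log(1/\varepsilon))}
\qquad\text{for all }S\in\mathcal C.
\]

\paragraph{Hoeffding's inequality} \citep{H63}.
The average of $k$ independent $[0,1]$-valued variables exceeds its mean by
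$t>0$ or more with probability at most $e^{-2kt^2}$. The same bound holds for
the lower tail.

\paragraph{Chernoff's inequality} \citep[Theorem~4.5]{MU05}.
For $\gamma\in(0,1)$, a binomial variable with mean $\lambda$ is at most
$(1-\gamma)\lambda$ with probability at most $e^{-\gamma^2\lambda/2}$.

\section{Proofs}\label{app:proofs}

\subsection{Estimation in the First Round}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
By the VC inequality, with probability at least $1-\delta/16$, the number of
instances of $\Sone$ in every closed ball $B$ is within
$T:=K\sqrt{n(d+\log(16/\delta))}$ of $n\mu(B)$. The choice of $C_1$ and $C_2$,
together with $d\ge1$, gives
\[
T<C_1\sqrt{n\,(d+\log(4/\delta))},\qquad T<C_2\sqrt{n\,(d+\log(1/\delta))}.
\]
On this event, $\zeta$-regularity shows that $B_p(x)$ holds at most
$(1+\zeta)np+T<\bar k+1$ instances. By \eqref{eq:radius}, the ball
$B_{\bar p}(x)$ either holds at least $n\bar p-T>\bar k$ instances, or is all of
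$\X$ and holds $n>\bar k$. So the $(\bar k+1)$st neighbor of $x$ lies outside
$B_p(x)$ and inside $B_{\bar p}(x)$. This proves (a). It also places the $k$
nearest neighbors of $x$ in $B_{\bar p}(x)$.

For (b), condition on all instances and tie-breakers. The labels $Y_i$ are then
independent with means $\eta(X_i)$. Let $I(x)$ be the set of indices of the $k$
nearest neighbors of $x$, and let $r$ be the distance from $x$ to the $k$th.
Then $I(x)$ is determined by the two sets
\[
\{i:\rho(x,X_i)<r\}\quad\text{and}\quad\{i:\rho(x,X_i)\le r\},
\]
since it is obtained by filling up the first from the second in increasing order
of $Z_i$. Each of the two sets is empty or is cut out by a closed ball. By
Sauer's lemma, $I(x)$ takes at most $(n^d+2)^2\le4n^{2d}$ values as $x$ varies.
By Hoeffding's inequality and a union bound, the statement
\begin{equation}\label{eq:noise}
\Big|\hat\eta(x)-\frac1k\sum_{i\in I(x)}\eta(X_i)\Big|\le\frac{\U}{3}
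\qquad\text{for all }x\in\X
\end{equation}
fails with probability at most
\[
8n^{2d}e^{-2k\U^2/9}\le8n^{2d}\,(\delta/n^d)^5\le\delta/16,
\]
where we used $C_0\ge5$ and $n\ge6$.

Both events hold with probability at least $1-\delta/8$. Suppose they do, and
let $y\in B_{\bar p}(x)$. By \eqref{eq:osc}, $\eta$ stays within
$L\bar p^{\,\alpha}\le\U/3$ of $\eta(x)$ on $B_{\bar p}(x)$. Hence $\eta(y)$ and
the average in \eqref{eq:noise} are each within $\U/3$ of $\eta(x)$, and (b)
follows from the triangle inequality.
\end{proof}

\subsection{The Error of a Single Vote}

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
Since $B_q(x)\subseteq A$, the number of training instances in $B_q(x)$ is
binomial with mean $\lambda\ge Nq/\mu(A)\ge c_\tau k$. In particular $N>k$. Let
$(r,z)$ be the key of the $(k+1)$st neighbor of $x$. If $r>r(x;q)$, then
$B_q(x)$ holds at most $k\le(1-\gamma)\lambda$ instances, where
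$\gamma:=1-1/c_\tau=\sqrt{(4/k)\log(2/\tau)}$. By Chernoff's inequality,
\[
\Pr\big(r>r(x;q)\big)\le e^{-\gamma^2k/2}=\tau^2/4.
\]

Now condition on the set of indices of the $k$ nearest neighbors, and on all the
other training points. This fixes $(r,z)$. The only constraint on the $k$
neighbors is that each has a key smaller than $(r,z)$, so they remain
independent and identically distributed. An instance at $u$ has such a key with
probability
\[
w(u):=(1-z)\,\mathbf 1[u\in B^o(x,r)]+z\,\mathbf 1[u\in B(x,r)].
\]
The $k$ labels are thus independent Bernoulli variables with mean
$\theta=\int_A w\eta\,d\mu\big/\int_A w\,d\mu$.

Suppose that $r\le r(x;q)$ and $x\in\X^+_{q,\Delta}$, so that $g^*(x)=1$. The
function $\eta-\half-\Delta$ has a nonnegative integral over $B(x,s)$ for every
$s\le r$. Letting $s\uparrow r$, the same is true over $B^o(x,r)$. These balls
lie in $A$, so $\int_A w\,(\eta-\half-\Delta)\,d\mu\ge0$, which says that
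$\theta\ge\half+\Delta$. If instead $x\in\X^-_{q,\Delta}$, then $g^*(x)=0$, and
the same argument gives $\theta\le\half-\Delta$. In either case an error
requires the vote to deviate from $\theta$ by at least $\Delta$ in a fixed
direction. By Hoeffding's inequality, this has conditional probability at most
$e^{-2k\Delta^2}=\delta^2/4$. Adding the two bounds proves the lemma.
\end{proof}

\subsection{The Finite Sample Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G$ be the event of Lemma~\ref{lem:first}, which depends only on $\Sone$. We
claim that on $G$,
\begin{equation}\label{eq:regions}
\partial_{p,\Delta}\subseteq\Hard,\qquad
\bigcup_{x\in\Hard}B_p(x)\subseteq\Hardp,\qquad
\Hardp\subseteq\X\setminus\Easy.
\end{equation}
If $x\notin\Hard$, then $|\hat\eta(x)-\half|\ge3\U$. By (a) and (b), either
$\eta\ge\half+2\U$ throughout $B_p(x)$, or $\eta\le\half-2\U$ throughout
$B_p(x)$. As $\Delta\le\U$, this gives the first inclusion. The second is
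immediate from (a). For the third, let $y\in D(x)$ with $x\in\Hard$. Then
$|\eta(y)-\half|<4\U$ by (a) and (b). By \eqref{eq:osc}, $|\eta-\half|<5\U$
throughout $B_{\bar p}(y)$, which has positive mass, so $y\notin\Easy$.

Define
\begin{align*}
W_1&:=\mu\{x\notin\partial_{p,\Delta}:g_1(x)\ne g^*(x)\},\\
W_2&:=\mu\{x\in\Hard\setminus\partial_{p',\Delta}:g_2(x)\ne g^*(x)\},
\end{align*}
except that $W_2:=0$ if $G$ fails or $\Hard$ is empty. On $G$, a nonempty
$\Hard$ forces $\mu(\Hardp)\ge p>0$ by \eqref{eq:regions}. So $\hat g$ equals
$g_2$ on $\Hard$ and $g_1$ elsewhere, and the first inclusion in
\eqref{eq:regions} yields
\begin{equation}\label{eq:split}
\mu\{x:\hat g(x)\ne g^*(x)\}\le\mu(\partial_{p',\Delta})+W_1+W_2
\qquad\text{on }G.
\end{equation}

The definition of $W_1$ involves neither $G$ nor $\Hard$, so we bound it without
conditioning. The classifier $g_1$ is trained on $N=n+\lfloor\pi m\rfloor$
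independent draws from $\PP$, and $Np\ge c_\delta k$. Apply
Lemma~\ref{lem:vote} with $(A,q,\tau)=(\X,p,\delta)$ and integrate over $x$ to
get $\mathbb EW_1\le\delta^2/2$.

For $W_2$, condition on any $\Sone$ for which $G$ holds and $\Hard$ is nonempty.
Then $g_2$ is trained on $N\ge(1-\pi)m$ independent draws from
$\PP(\,\cdot\mid X\in\Hardp)$. By \eqref{eq:regions},
\[
Np'\ge c_{\delta/\sqrt2}\,k\,\mu(\X\setminus\Easy)
\ge c_{\delta/\sqrt2}\,k\,\mu(\Hardp)>0.
\]
The hypothesis on $m$ gives $p'\le p$, so $B_{p'}(x)\subseteq\Hardp$ for every
$x\in\Hard$. Apply Lemma~\ref{lem:vote} with
$(A,q,\tau)=(\Hardp,p',\delta/\sqrt2)$, and integrate over $x$ and then over
$\Sone$, to get $\mathbb EW_2\le3\delta^2/8$.

By Markov's inequality, $\Pr(W_1+W_2>\delta)\le7\delta/8$. Since $G$ fails with
probability at most $\delta/8$, the theorem follows from \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
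If $|\eta(x)-\half|>t+Lq^\alpha$, then by \eqref{eq:osc}, either $\eta>\half+t$
throughout $B_q(x)$ or $\eta<\half-t$ throughout $B_q(x)$. Taking
$(q,t)=(\bar p,5\U)$ and then $(q,t)=(p',\Delta)$ gives
\[
\mu(\X\setminus\Easy)\le C(6\U)^\beta,\qquad
\mu(\partial_{p',\Delta})\le C\big(\Delta+L(p')^\alpha\big)^\beta.
\]
The hypothesis on $m$ gives $p'\le c_\delta(k/n)\,\mu(\X\setminus\Easy)$, and
Theorem~\ref{thm:main} completes the proof.
\end{proof}

\end{document}
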